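# Algorithms, Memory and the Limits of Rule-Based Pricing with Close Substitutes

Claude

*Autonomous unpublished manuscript*

A rule that follows a competitor's price can earn more against a Q-learning rival than a second Q-learner would (Wang et al., 2023). We ask how much the best such rule can earn. We study a symmetric duopoly in which the learner has discount factor $\delta$ and reaches its optimal policy against the rule, in the limit of identical products and a fine price grid. Among all rules, random or not, that depend only on the learner's last $L$ prices, the largest attainable share of monopoly profit is exactly $e^{-1/H}$, where $H=1+\delta+\dots+\delta^L$. The optimal rule is tailored to the demand curve, but its share does not depend on that curve. Deterministic rules earn at most $1-1/H$.

The familiar rules do much worse: in the same limit, matching or undercutting the last price earns nothing. With exactly identical products, the best deterministic monotone reaction to the last price earns $\delta/(2+2\delta)$, which is less than one quarter. Two Q-learners that follow the synchronized protocol of Wang et al. each earn at least one quarter. The ranking of rules over Q-learning is therefore reversed, and randomizing the rule restores it for every $\delta\ge 1/2$.

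Keywords: Algorithmic pricing, rule-based pricing, reinforcement learning, bounded memory, commitment.

## 1 Introduction

A competitor-based repricer turns a rival's recent prices into a price of its own. Wang et al. (2023) show that this simple technology can be a better reply to Q-learning than Q-learning itself. In their experiments, a learner that faces the rule *Undercut Lowest Price* settles near the monopoly price and accepts being undercut. The rule's profit rises as the products become more similar, over the range that they test. For linear demand and two prices, they prove that a matching rule is weakly better than Q-learning whenever $\delta\ge1/2$.

A rule that remembers only a few prices, however, can be reset. The learner may take the whole market today, repost the prices that the rule responds well to, and take the market again. This paper asks what that option costs the rule. What is the most that any competitor-based rule can earn, and how much memory and randomness does it need to beat Q-learning?

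We answer these questions for two symmetric sellers of close substitutes. Profits are long-run averages, measured as shares of monopoly profit, and the learner plays optimally against the rule. The figures below are limits as the price grid becomes fine and differentiation vanishes. The formal statements give explicit errors. We proceed in three steps.

First, we show that the ranking of the two technologies reverses. The four rules tested by Wang et al. earn a vanishing share, including in their own logit market. With exactly identical products, tuning cannot repair this. The best deterministic nondecreasing function of the rival's last price earns $\delta/(2+2\delta)<1/4$, even if it is chosen with full knowledge of demand. Under the synchronized explore-then-exploit protocol of their theoretical analysis, Q-learning earns at least $1/4$. Both bounds are sharp.

Second, we solve the design problem. The best rule that depends only on the rival's last $L$ prices earns
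$$\exp\left(-\frac{1}{1+\delta+\dots+\delta^L}\right).$$
It draws its price from a lottery while the rival's prices stay high, and otherwise charges the competitive price. With one lag and a patient learner it earns $1/\sqrt e\approx0.61$, more than an equal share of a perfect cartel.

Third, we measure what randomness and knowledge of demand contribute. Against a patient learner, a deterministic rule earns at most $L/(L+1)$. With identical products, $L/(L+1)$ is also the best guarantee of a random rule that knows the monopoly price but not the shape of demand.

Section 2 reviews related work and Section 3 presents the model. Section 4 treats deterministic reactions to the last price, Section 5 treats general rules, and Section 6 concludes. The proofs are in the appendices.

## 2 Relevant Literature

Our starting point is the comparison in Wang et al. (2023), which builds on Calvano et al. (2020). It is known that a price-following rule can be exploited. Duersch et al. (2014) characterize the games in which tit-for-tat is unbeatable, and Musolff (2022) documents undercutting cycles with resets on Amazon. Closest to Section 4, Bichler et al. (2026) compute best responses to two particular repricers in a homogeneous market with 21 prices, and find a five-period cycle against undercutting. We do not claim such cycles as new. Our contribution is to optimize over whole classes of rules and obtain their exact values.

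A second literature treats algorithms as commitments (Lamba and Zhuk, 2022; Brown and MacKay, 2023, 2025). Press and Dyson (2012) show how a short-memory strategy can extort an adaptive opponent in the prisoner's dilemma. Our rules are the reactive strategies that Glynatsi et al. (2024) study in that game. Zuo and Tang (2015) and Collina et al. (2022) give algorithms for optimal commitment in repeated games. For Bertrand competition, Arunachaleswaran et al. (2025) show that a fixed price lottery earns a constant share against a no-regret learner, and report numerical evidence for an average price of $2/e$. We know of no earlier formula for the value of a given number of lags in price competition.

Two ingredients are borrowed. The equal-revenue lottery and its integral bound are standard in static pricing, where they produce the constant $1/e$ (e.g., Condorelli and Szentes, 2020). We combine them with a dynamic inequality that expresses the learner's option to reset. The idea that simultaneous exploration and slow updating lift the prices of Q-learners appears in Wang et al. (2023) and Lambin (2024). Lemma 2 turns that mechanism into the bounds that we need.

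## 3 Competition With Pricing Algorithms

### 3.1 The Market

Two symmetric sellers choose prices simultaneously in every period. As in Wang et al. (2023), the grid runs from the competitive price to the monopoly price. We rescale it to $A=\{0,\Delta,2\Delta,\dots,1\}$. A seller that charges $x$ against $y$ earns $u(x,y)$.

A *revenue curve* is a continuous, strictly increasing function $R$ on $[0,1]$ with $R(0)=0$, $R(1)=1$ and $R(x)\ge x$. It gives the profit from serving the whole market at markup $x$. The last inequality holds whenever demand is nonincreasing. In a *homogeneous market*, $u(x,y)$ equals $R(x)$ if $x<y$, $R(x)/2$ if $x=y$, and $0$ if $x>y$.

More generally, for $0<\eta\le1/4$, a market is *$\eta$-close* if there are a revenue curve $R$ and a positive multiple $w$ of $\Delta$ such that, for all grid prices:

- **(C1)** $R(y)-R(x)\le\eta$ if $0\le y-x\le w$.
- **(C2)** $u\ge0$ and $|u(x,y)+u(y,x)-R(\min\{x,y\})|\le\eta$.
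- **(C3)** $u(x,y)\ge R(x)-\eta$ if $x\le y-w$.

In words, a price cut of $w$ costs little and wins almost the whole market. Note that $\Delta\le w\le R(w)\le\eta$. In a homogeneous market we always take $w=\Delta$, so $\eta$ is any bound on the increase of $R$ between adjacent grid prices.

By the *logit market* we mean the baseline market of Wang et al. (2023), with qualities 2, marginal costs 1 and outside quality 0, in which we vary the differentiation parameter $\mu$ and the grid.

**Lemma 1** *For $\mu\le0.1$, the logit market satisfies (C1)–(C3) with $R(x)=x$ and $\eta=\Delta+3\mu\ln(1/\mu)$. One grid step in the rival's price changes a seller's profit by at most $\Delta/(4\mu)$. For fixed $\Delta$, the payoffs converge as $\mu\to0$ to those of the homogeneous market with $R(x)=x$.*

The proof is in Appendix A.2.

### 3.2 The Algorithms

#### 3.2.1 Rule-Based Algorithm

For $L\ge1$, an *$L$-lag rule* assigns a price distribution to each list $s\in A^L$ of the rival's last $L$ prices. The rule makes a fresh draw $Y$ from that distribution in every period, and uses no other information.

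A deterministic one-lag rule is a function $f:A\to A$. We call it *monotone* if $f$ is nondecreasing, and *tracking* if $f(x)\ge x-w$ for all $x$. Undercut Lowest Price (UL) is $f(x)=\max\{x-\Delta,0\}$. It is both monotone and tracking, as are price matching and the versions of both rules with a minimum price.

#### 3.2.2 Q-learning Algorithm

After charging $a$ in state $s$, earning $r$ and moving to state $s'$, the learner updates one entry of its table:
$$Q(s,a)\leftarrow(1-\alpha)Q(s,a)+\alpha\big(r+\delta\max_{a'}Q(s',a')\big).$$
Here $\alpha\in(0,1]$ and $\delta\in(0,1)$. The state is the last price pair. Against an $L$-lag rule, it is the last $L$ price pairs.

### 3.3 Competition

Seller 1 always uses Q-learning. Seller 2 uses a rule in the *Q-R scenario* and Q-learning in the *Q-Q scenario*.

In the Q-R scenario, seller 1 faces a finite Markov decision problem. Q-learning converges almost surely to the optimal Q-values of such a problem if every entry is updated infinitely often, with step sizes that have infinite sum and finite sum of squares (Watkins and Dayan, 1992). Following Wang et al. (2023, Appendix E.2), we evaluate this scenario after learning, so seller 1 always chooses an optimal price.

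For the Q-Q scenario we use the protocol of their theoretical analysis, with exact updates in place of its differential equations. Let $g(a)$ be the profit from price $a$ against a uniformly random grid price. When exploration ends, both sellers hold the table
$$Q_0(s,a)=\frac{q(a)}{1-\delta},\qquad q(a)=(1-\delta)g(a)+\delta\max_{a'}g(a').$$
They then play greedily and keep updating, with the same constant $\alpha$ and the same deterministic tie-breaking. Our results also hold for $q=g$, the initialization in their experiments.

What a seller *earns* is its long-run average expected profit. Upper bounds refer to the limit superior and lower bounds to the limit inferior. All bounds hold from every initial state and, in the Q-R scenario, for every way of choosing among optimal prices.

## 4 Rule Class 1: Deterministic Reactions to the Last Price

We first bound the profit in each scenario and then compare the two.

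**Lemma 2** *Let $\ell=\max_a\min\{q(a),u(a,a)\}$. In the Q-Q scenario:*

1. *Each seller earns at least $\ell$ and at most $\max\{u(a,a):q(a)\ge\ell\}$.*
2. *In an $\eta$-close market, $\ell\ge\frac14-2\eta$, and each seller earns at most $\frac{1+\eta}2$.*
3. *If also $R(x)=x$, each seller's profit tends to $\frac14$ as $\eta\to0$ with $\delta$ fixed.*

The proof is in Appendix B.1. The price halfway up the grid wins half the time during exploration, and gets half the market once the sellers move together. Its Q-value therefore never falls much below the value of earning $R(1/2)/2\ge1/4$ forever. The learners do not settle for less.

**Lemma 3** *In the Q-R scenario:*

1. *In an $\eta$-close market, every tracking rule earns at most $\frac{3\eta}{1-\delta}$.*
2. *In a homogeneous market, every monotone deterministic one-lag rule earns at most $\frac{\delta}{2(1+\delta)}+\frac{\eta}{1-\delta}$.*
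3. *In a homogeneous market with $\eta<\frac{1-\delta}2$, some monotone deterministic one-lag rule earns at least $\frac{\delta}{2(1+\delta)}-\eta$.*

The proof is in Appendix B.2. Against a tracking rule, the learner lowers its price slowly and stays just ahead. A monotone rule can stop this descent by cutting sharply. Its sales then come in the periods when the learner resets it. These are at most half of all periods, and the rule's price in them must be too low to be worth undercutting.

**Theorem 1** *Seller 2 earns strictly less in the Q-R scenario than in the Q-Q scenario in each of the following cases:*

1. *It uses a tracking rule in an $\eta$-close market with $\eta<(1-\delta)/20$.*
2. *It uses a monotone deterministic one-lag rule in a homogeneous market with $\eta<(1-\delta)^2/24$.*
3. *It uses a monotone deterministic one-lag rule in the logit market, with $\Delta<(1-\delta)^2/24$ and $\mu$ sufficiently small given $\Delta$ and $\delta$.*

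The proof is in Appendix B.3. The grid conditions are conservative. Take the ten-point grid of Wang et al. (2023) and $\delta=0.95$. As $\mu\to0$, the profit of UL tends to $4/27$, while that of Q-learning is at least $1/4$ in the limit (Appendix B.4). The advantage that they find for $\mu$ between 0.1 and 0.5 therefore does not extend to all smaller $\mu$.

## 5 Rule Class 2: Memory and Randomization

### 5.1 The Optimal Rule

We now allow every $L$-lag rule. Throughout, let
$$H=1+\delta+\dots+\delta^L,\qquad \rho=e^{-1/H},\qquad \eta_0=\min\left\{\frac{\rho}{4}\Big(1-\frac1H\Big),\ \frac{\delta^L\rho}{H}\right\}.$$
Call a price *high* if it is at least $1-w$. A *trigger rule* draws from a fixed lottery if the rival's last $L$ prices were all high, and charges 0 otherwise.

**Theorem 2** *In an $\eta$-close market, every $L$-lag rule earns at most $e^{-1/H}+3\eta$. If $\eta<\eta_0$, some trigger rule earns at least $e^{-1/H}-7\eta$ and leaves the learner at least $e^{-1/H}/H$.*

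The proof is in Appendices C.1–C.3. In any state, the learner can take its best one-period profit and rebuild that state in $L$ further periods. On average, it must therefore earn at least $1/H$ of that one-period profit. The rule faces a trade-off: higher prices raise joint profit, but also raise the gain from undercutting and hence the amount that must be left to the learner.

The optimal rule holds the profit from undercutting at about $\rho$. With probability about $\rho/H$, it prices just above the learner and concedes the sale. With probability about $\rho(1-1/H)$, it prices just below. Otherwise it offers a random discount, distributed so that no undercutting price earns appreciably more than $\rho$.

**Corollary 1** *Let $L=1$. If $\delta>1/\ln2-1\approx0.443$, the rule of Theorem 2 earns more than Q-learning in every $\eta$-close market with $\eta$ sufficiently small given $\delta$. If $R(x)=x$, then for every $\delta$ and all sufficiently small $\eta$, both sellers earn more than in the Q-Q scenario.*

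Both claims follow from Lemma 2 and Theorem 2. The condition on $\delta$ says that $\rho>1/2$. For every $\delta$ we have $1<H<2$, so $\rho>\rho/H>e^{-1/2}/2>1/4$.

### 5.2 Rules Without Randomness or Knowledge of Demand

The optimal lottery depends on $R$, which a seller may not know. The next result removes each of the two ingredients in turn.

**Theorem 3**

1. *In an $\eta$-close market, every deterministic $L$-lag rule earns at most $1-\frac1H+3\eta$. If $\eta<\eta_0$ and one grid step in the rival's price changes profit by at most $\kappa$, some deterministic trigger rule earns at least $1-\frac1H-5\eta-\kappa$.*
2. *Given the grid and $\eta<\eta_0$, a single random trigger rule earns at least $1-\frac1H-7\eta$ in every $\eta$-close homogeneous market on that grid.*
3. *For every $\varepsilon>0$ there is a finite set of revenue curves such that, on every sufficiently fine grid, each $L$-lag rule earns at most $1-\frac{\delta^L}H+\varepsilon$ in at least one of the corresponding homogeneous markets.*

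The proof is in Appendix C.4. By Lemma 1, part 1 is sharp in the logit market when both $\mu$ and $\Delta/\mu$ tend to zero. A deterministic one-lag trigger rule then earns $\delta/(1+\delta)$, twice the bound in Lemma 3. Slight differentiation can thus stand in for a coin: when the grid is fine enough, the rule can concede a chosen fraction of the customers in every period. The bound of one quarter depends on the absence of this option. The failure of tracking rules and the value $e^{-1/H}$ hold however $\mu$ and $\Delta$ tend to zero.

Table 1 collects the results.

| Seller 2's algorithm | Market | Share as $\eta\to0$ | Then as $\delta\to1$ |
|---|---|---|---|
| Tracking rule | $\eta$-close | $0$ | $0$ |
| Best monotone deterministic one-lag rule | Homogeneous | $\delta/(2+2\delta)$ | $1/4$ |
| Synchronized Q-learning | $\eta$-close | In $[1/4,\,1/2]$ | In $[1/4,\,1/2]$ |
| Best deterministic $L$-lag rule | Logit, $\Delta/\mu\to0$ | $1-1/H$ | $L/(L+1)$ |
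| Best $L$-lag guarantee with $R$ unknown | Homogeneous | In $[1-1/H,\ 1-\delta^L/H]$ | $L/(L+1)$ |
| Best $L$-lag rule | $\eta$-close | $e^{-1/H}$ | $e^{-1/(L+1)}$ |

Table 1: Seller 2's Share of Monopoly Profit

## 6 Discussion and Conclusion

When two symmetric sellers offer close substitutes, the value of a competitor-based rule is governed by the time that a rival needs to reset it. A stationary environment helps the learner find its optimal policy, but that policy may leave the rule almost nothing. A seller in such a market gains from randomizing, from remembering several prices, and from deliberately conceding some sales.

For policymakers, short memory offers little protection in this setting. Under the optimal one-lag rule, the rule and a patient learner together earn $\frac32e^{-1/2}\approx91\%$ of monopoly profit. The learner's price stays high, the rule's price is drawn independently each period, and no punishment is observed after the first period.

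Three limits should be kept in mind. First, the Q-Q benchmark assumes synchronized learners, and independent exploration may give different profits. This affects Lemma 2, Theorem 1 and Corollary 1, but not the values of the rules. Second, we do not count losses during learning, and we exclude rules that read their own past prices or sales, which can serve as additional memory. Third, when demand is unknown, we determine the best guarantee exactly only as $\delta\to1$.

## A Preliminaries

### A.1 Basic Facts

Conditions (C2) and (C3) imply
$$u(x,y)\le R(\min\{x,y\})+\eta,\qquad\text{and}\qquad u(x,y)\le2\eta\ \text{ if } y\le x-w.\tag{A.1}$$
We also have
$$u(\max\{y-w,0\},y')\ge R(y)-2\eta\quad\text{for all }y'\ge y.\tag{A.2}$$
For $y\ge w$ this follows from (C1) and (C3). For $y<w$ the right side is negative.

In the Q-R scenario, the rule's past draws do not affect future payoffs. We may therefore take the state $s$ to be the learner's last $L$ prices. Let $V(s)\ge0$ be the learner's optimal discounted value. Under optimal play, its profit $u_t$ satisfies $\mathbb E u_t=\mathbb E[V(s_t)-\delta V(s_{t+1})]$. Summing gives
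$$\frac1N\sum_{t<N}\mathbb Eu_t=\frac1N\sum_{t<N}(1-\delta)\,\mathbb EV(s_t)+O(1/N).\tag{A.3}$$
Consequently, *if expected joint profit is at most $c+(1-\delta)V(s)$ in every state $s$, the rule earns at most $c$.*

### A.2 The Logit Market (Proof of Lemma 1)

At markups $m_1,m_2$, seller $i$ has demand
$$D_i=\frac{e^{(1-m_i)/\mu}}{1+e^{(1-m_1)/\mu}+e^{(1-m_2)/\mu}}.$$
Put $\lambda=\mu\ln(1/\mu)$, so that $2\mu\le\lambda\le1/4$. The Nash markup satisfies $m_N=\mu/(1-D_i)\le2\mu$. The monopoly markup $m_M$ is the zero of the increasing function $m-\mu(1+2e^{(1-m)/\mu})$. This function is negative at $1-\lambda$ and positive at 1, so $1-\lambda\le m_M\le1$.

Grid price $x$ stands for the markup $m(x)=m_N+x(m_M-m_N)$. Hence $|m(x)-x|\le\lambda$, and $m$ has slope in $[1/2,1]$. The outside good's share is largest at $(m_M,m_M)$, where it equals $\mu/m_M\le2\mu$.

Let $x\le y$, $m_1=m(x)$ and $m_2=m(y)$. Joint profit is $m_1(D_1+D_2)+(m_2-m_1)D_2$, and $D_2\le e^{-(m_2-m_1)/\mu}$. Joint profit therefore lies in $[m_1-2\mu,m_1+\mu]$, which gives (C2).

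Let $w$ be the least multiple of $\Delta$ that is at least $2\lambda$. Then (C1) holds. If $y-x\ge w$, then $m_2-m_1\ge\lambda$ and $D_2\le\mu$. Thus $u(x,y)\ge m_1(1-3\mu)\ge x-3\lambda$, which gives (C3).

Finally, $\partial(m_1D_1)/\partial m_2=m_1D_1D_2/\mu\le1/(4\mu)$. For fixed $\Delta$ and $x<y$, we have $D_2\le e^{-\Delta/(2\mu)}\to0$. Since the outside share vanishes and $m(x)\to x$, the payoffs converge as claimed. ∎

## B Deterministic Reactions to the Last Price

### B.1 The Q-Q Scenario (Proof of Lemma 2)

*Part 1.* By induction, the sellers always hold the same table $Q_t$ and charge the same price $a_t$. Write $r_t=u(a_t,a_t)$. The entries stay bounded, because each update is a convex combination and $\delta<1$.

Let $a^\circ$ attain $\ell$. We claim that
$$Q_t(s,a^\circ)\ge\frac{\ell}{1-\delta}\quad\text{for all }s\text{ and }t.\tag{B.1}$$
This holds initially. If it holds at time $t$, any update of such an entry has a target of at least $\ell+\delta\ell/(1-\delta)=\ell/(1-\delta)$, so it holds at $t+1$.

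Put $v_t=Q_t(s_t,a_t)=\max_aQ_t(s_t,a)$ and $v'_t=\max_aQ_t(s_{t+1},a)$. By (B.1), $(1-\delta)v_t\ge\ell$. In period $t$ the sum of all entries changes by $\alpha(r_t+\delta v'_t-v_t)$. That sum is bounded, so
$$\sum_{t<N}r_t=\sum_{t<N}(v_t-\delta v'_t)+O(1).$$

If $s_{t+1}\ne s_t$, the row of $s_{t+1}$ is not updated and $v_{t+1}=v'_t$. Otherwise $s_t=(a,a)$ and $a_t=a$ for some $a$, and $|v_{t+1}-v'_t|$ is at most the change in the entry $Q((a,a),a)$. That entry is greedy whenever it is updated. Each update therefore multiplies its distance from $u(a,a)/(1-\delta)$ by $1-\alpha(1-\delta)$, so its total variation is finite. It follows that $\sum_t|v_{t+1}-v'_t|<\infty$, and
$$\sum_{t<N}r_t=(1-\delta)\sum_{t<N}v_t+O(1)\ge N\ell+O(1).$$

For the upper bound, note that an entry still has its initial value when it is first chosen. By (B.1), every price that is ever charged has $q(a)\ge\ell$.

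*Part 2.* Let $a$ be the largest grid price not exceeding $1/2-w$. Then $R(a)\ge a\ge1/2-2\eta$. At least half of the grid lies at or above $1/2$, so (C3) gives $q(a)\ge g(a)\ge(R(a)-\eta)/2$. By (C2), $u(a,a)$ has the same lower bound. Thus $\ell\ge1/4-2\eta$. The upper bound also follows from (C2).

*Part 3.* If $R(x)=x$, then (C3) and (A.1) give $g(a)=a(1-a)+O(\eta)$, uniformly in $a$. For either initialization,
$$q(a)\le\tfrac14-(1-\delta)\big(a-\tfrac12\big)^2+O(\eta).$$
So $q(a)\ge\ell$ forces $a=1/2+O(\sqrt\eta)$, and then $u(a,a)=1/4+O(\sqrt\eta)$. Parts 1 and 2 complete the proof. ∎

### B.2 The Q-R Scenario (Proof of Lemma 3)

Here we label the state by the rule's current price $y$, so that
$$V(y)=\max_x\{u(x,y)+\delta V(f(x))\}.$$

*Part 1.* Suppose that the learner always charges $\max\{y-w,0\}$. By (A.2) it earns at least $R(y)-2\eta$. By (C1), applied twice, the next state $y'$ satisfies $R(y')\ge R(y)-2\eta$. Its profit $i$ periods later is thus at least $R(y)-2\eta(i+1)$, and
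$$(1-\delta)V(y)\ge R(y)-\frac{2\eta}{1-\delta}.$$
Joint profit is at most $R(y)+\eta$. The claim follows from (A.3).

*Part 2.* Since $u(x,y)$ is nondecreasing in $y$, so is $V$. Put $M=V(f(1))$. The learner can always charge 1, so every state in the range of $f$ satisfies $\delta M\le V(y)\le M$. Undercutting by one step, or charging 0 if $y=0$, gives
$$V(y)\ge R(y)-\eta+\delta^2M.\tag{B.2}$$
Fix an optimal path. The rule makes a profit only in three kinds of period.

*(a) The learner ties at $y$, and $f(y)>y$.* In any state $y'\ge f(y)$, charging $y$ is strictly better than charging less: it earns more now and leads to a weakly higher state. The learner therefore charges at least $y$, and the next state is again at least $f(y)$. State $y$ never recurs, so there are at most $|A|$ periods of this kind.

*(b) The learner ties at $y$, and $f(y)\le y$.* Each seller earns $r=R(y)/2$, and $V(y)\le r+\delta V(y)$. Combining this with (B.2) and $V(y)\le M$ gives
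$$r\le\eta+\delta V(y)-\delta^2M\le\eta+\delta(1-\delta)V(y)\le\eta+\delta r.$$
The rule earns at most $\eta/(1-\delta)$ in such a period.

*(c) The learner charges $x>y$.* Then $V(y)=\delta V(f(x))$, which forces $V(y)=\delta M$ and $V(f(x))=M$. By (B.2), the rule earns $R(y)\le\delta(1-\delta)M+\eta$.

Suppose that two successive periods of kind (c) have $T\ge0$ other periods between them. The value is $M$ just after the first and $\delta M$ at the second. Profit per period is at most 1, so
$$M\le\frac{1-\delta^T}{1-\delta}+\delta^{T+1}M.$$
Therefore
$$\delta(1-\delta)M\le\delta\,\frac{1-\delta^T}{1-\delta^{T+1}}\le(T+1)\,\frac{\delta}{2(1+\delta)}.\tag{B.3}$$
The last inequality is trivial for $T=0$ and is an equality for $T=1$. For $T=2$ it reduces to $1-\delta+\delta^2\ge0$. For $T\ge3$ the middle term is at most $\delta$ and the right side is at least $\delta$.

Spread the amount $\delta(1-\delta)M$ from each period of kind (c), except the first, over the $T+1$ periods since the previous one. By (B.3) this contributes at most $\delta/(2+2\delta)$ per period. Apart from finitely many periods, the rule's remaining profit is at most $\eta/(1-\delta)$ per period. This proves part 2.

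*Part 3.* Now put $M=R(1-\Delta)/(1-\delta^2)$. Let $z$ be the largest grid price with
$$R(z)<\delta(1-\delta)M=\frac{\delta R(1-\Delta)}{1+\delta}.$$
Then $z<1-\Delta$. Define $f(1)=1$, $f(x)=z$ for $z\le x<1$, and $f(x)=0$ for $x<z$. We verify that $V(1)=M$ and $V(z)=V(0)=\delta M$ solve the Bellman equation.

In state 1, a price $x<1$ yields $R(x)+\delta^2M$, which is uniquely maximized at $1-\Delta$, with value $M$. Price 1 yields $1/2+\delta M$. This is smaller than $M$ because $R(1-\Delta)\ge1-\eta>(1+\delta)/2$. In states $z$ and 0, price 1 yields $\delta M$, and any other price yields at most $R(z)+\delta^2M<\delta M$.

The learner thus alternates between $1-\Delta$ and 1, and the rule earns $R(z)/2$. The maximality of $z$ gives $R(z)\ge\delta(1-\eta)/(1+\delta)-\eta$, which proves the bound. ∎

### B.3 Proof of Theorem 1

In case 1, Lemmas 2 and 3 apply, and $3\eta/(1-\delta)+2\eta\le5\eta/(1-\delta)<1/4$.

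In case 2, the gap between the leading terms exceeds the sum of the errors:
$$\frac14-\frac{\delta}{2(1+\delta)}=\frac{1-\delta}{4(1+\delta)}>\frac{1-\delta}8>\frac{3\eta}{1-\delta}\ge2\eta+\frac{\eta}{1-\delta}.$$

In case 3, the limiting market of Lemma 1 falls under case 2 with $\eta=\Delta$. There are finitely many rules $f$, and for each of them the optimal Q-values are continuous in $u$. For small $\mu$, every optimal price in the logit market is therefore optimal in the same state of the limiting market. The bound of Lemma 3 then holds up to an error that vanishes with $\mu$. The quantity $\ell$ is also continuous in $u$, so the strict inequality persists. ∎

### B.4 The Ten-Point Grid

Take the homogeneous market with $R(x)=x$, $\Delta=1/9$ and $\delta=0.95$, and measure prices and profits in ninths. Against UL the states are $0,\dots,8$. Since $V$ is nondecreasing, it suffices to compare undercutting by one step, tying, and charging 9. With $M=(7+5\delta)/(1-\delta^3)$, the Bellman equation is solved by:

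| State $y$ | $0,\dots,4$ | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|
| $V(y)$ | $\delta M$ | $4+\delta^2M$ | $5+\delta^2M$ | $6+\delta V(5)$ | $M$ |
| Approximate value | 78.26 | 78.35 | 79.35 | 80.43 | 82.38 |
| Unique optimal price | 9 | 4 | 5 | 6 | 7 |

Every path enters the cycle of states $8,6,4$. The rule sells once per cycle at price $4/9$, and earns $4/27$. In the original units, $g(5/9)=1/4$ and $u(5/9,5/9)=5/18$, so $\ell\ge1/4$. The continuity argument of Appendix B.3 carries both conclusions to the logit market as $\mu\to0$.

## C General Rules

### C.1 The Upper Bound in Theorem 2

Fix a state $s$, and let $Y$ be the rule's random price there. Let $b(s)=\max_x\mathbb E\,u(x,Y)$. The learner can earn $b(s)$ now and then charge, in order, the $L$ prices that make up $s$. This returns it to $s$, and profits on the way are nonnegative. Hence $V(s)\ge b(s)+\delta^{L+1}V(s)$, or
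$$\frac{b(s)}H\le(1-\delta)V(s).\tag{C.1}$$

For $z\in(2\eta,1]$, let $y$ be the least grid price with $R(y)\ge z$. By (A.2),
$$b(s)\ge(z-2\eta)\Pr(Y\ge y)=(z-2\eta)\Pr(R(Y)\ge z).$$
Integrating the tail and using $\ln(1/\rho)=1/H$, we obtain
$$\mathbb ER(Y)\le2\eta+\int_0^1\min\Big\{1,\frac{b(s)}z\Big\}\,dz\le2\eta+\rho+\int_\rho^1\frac{b(s)}z\,dz=2\eta+\rho+\frac{b(s)}H.$$
By (C2), expected joint profit is at most $\mathbb ER(Y)+\eta$. By (C.1), it is therefore at most $\rho+3\eta+(1-\delta)V(s)$. The bound follows from (A.3). ∎

### C.2 The Learner's Response to a Trigger Rule

**Lemma 4** *Consider a trigger rule with lottery $Y$ in an $\eta$-close market. Let $G$ be the maximum of $\mathbb E\,u(x,Y)$ over high prices $x$, and let $B$ bound it over all other prices. Suppose that*
$$HG>B+(H-1)\eta\qquad\text{and}\qquad\delta^LG>\eta.\tag{C.2}$$
*Then only high prices are optimal. After at most $L$ periods, the rule always uses its lottery and the learner earns $G$ per period.*

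*Proof.* Summarize the state by the number $j\in\{0,\dots,L\}$ of further high prices needed to activate the lottery. A high price leads to $\max\{j-1,0\}$, and any other price leads to $L$. Let $\gamma$ be the best profit from a high price against price 0. By (A.1), $\gamma\le\eta<G$. Always charging the best high price has value
$$V_j=\frac{(1-\delta^j)\gamma+\delta^jG}{1-\delta},$$
which decreases in $j$.

At $j=0$, a price that is not high yields at most
$$B+\delta V_L\le B+(H-1)\eta+\frac{\delta^{L+1}G}{1-\delta}<HG+\frac{\delta^{L+1}G}{1-\delta}=V_0.$$
At $j\ge1$ it yields at most $\eta+\delta V_L$. This is less than $V_L\le V_j$, because $(1-\delta)V_L\ge\delta^LG>\eta$. The $V_j$ therefore solve the Bellman equation, and every price that is not high is strictly suboptimal. ∎

### C.3 The Lower Bound in Theorem 2

Let $\theta=\rho/H+4\eta$. Since $\eta<\eta_0$, we have $\theta\le\rho$. We can therefore define a lottery on the grid by
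$$\Pr(Y\ge y)=\begin{cases}\min\{1,\rho/R(y)\}&\text{if }0<y\le1-2w,\\ \theta&\text{if }1-2w<y\le1.\end{cases}$$
Thus $Y=1$ with probability $\theta$, and otherwise $Y\le1-2w$.

*The learner's incentives.* Charging $1-w$ shows that $G\ge\theta(1-2\eta)\ge\rho/H+2\eta$. Now let $x<1-w$ and $x'=\max\{x-w,0\}$. By (A.1), $u(x,Y)\le2\eta$ if $Y<x'$. Otherwise $u(x,Y)\le R(x)+\eta\le R(x')+2\eta$. Hence
$$\mathbb E\,u(x,Y)\le R(x')\Pr(Y\ge x')+2\eta\le\rho+2\eta=:B.$$
Since $H>1$, we have $HG\ge\rho+2H\eta>B+(H-1)\eta$. Also $\delta^LG>\delta^L\rho/H>\eta$. By Lemma 4, the learner charges high prices and earns $G\ge\rho/H$.

*The rule's profit.* Whenever $Y\le1-2w$, the rule earns at least $R(Y)-\eta$ by (C3). Its expected profit is thus at least $\mathbb ER(Y)-\theta-\eta$.

For $0<z\le1-2\eta$, let $y$ be the least grid price with $R(y)\ge z$. By (C1), $y\le1-2w$ and $R(y)\le z+\eta$. Therefore
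$$\mathbb ER(Y)\ge\int_0^{1-2\eta}\min\Big\{1,\frac{\rho}{z+\eta}\Big\}\,dz\ge\int_0^1\min\Big\{1,\frac\rho z\Big\}\,dz-2\eta=\rho+\frac\rho H-2\eta.$$
Subtracting $\theta+\eta$ leaves $\rho-7\eta$. ∎

### C.4 Proof of Theorem 3

*Part 1.* If the rule charges $y$ in state $s$, then $b(s)\ge R(y)-2\eta$ by (A.2). Using $R(y)\le1$ and (C.1), joint profit is at most
$$R(y)+\eta\le1-\frac1H+\frac{R(y)}H+\eta\le1-\frac1H+3\eta+(1-\delta)V(s).$$
The upper bound follows from (A.3).

For the lower bound, let $G(y)$ be the maximum of $u(x,y)$ over high $x$. By (A.1), (A.2) and $\eta<\eta_0$,
$$G(1-2w)\le2\eta<\frac1H+2\eta\le1-2\eta\le G(1).$$
The function $G$ changes by at most $\kappa$ per grid step. Some grid price $y\ge1-2w$ therefore satisfies $1/H+2\eta\le G(y)\le1/H+2\eta+\kappa$. Use the trigger rule with $Y=y$. Condition (C.2) holds with $B=1+\eta$, so the learner charges high prices and earns $G(y)$. Joint profit is at least $R(1-2w)-\eta\ge1-3\eta$, which gives the bound.

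*Part 2.* Use the trigger rule with $Y=1$ with probability $\theta=1/H+4\eta\le1$, and $Y=1-2\Delta$ otherwise. It does not depend on $R$. We have $G\ge\theta(1-2\eta)\ge1/H+2\eta$, so (C.2) holds with $B=1$. The rule earns at least $(1-\theta)(1-2\eta)\ge1-1/H-7\eta$.

*Part 3.* We may assume $\varepsilon<1$, and it suffices to prove the bound with $3\varepsilon$ in place of $\varepsilon$. Let $n=\lceil1/\varepsilon\rceil$, and define
$$c_k=(\varepsilon^2/4)^k,\qquad a_k=\frac{\varepsilon c_k}{2},\qquad R_k(x)=\frac{(1+a_k)x}{x+a_k}.$$
The revenue curves are $R_1,\dots,R_n$. They satisfy $R_k(c_k/2)\ge1-\varepsilon$ and $R_k(c_{k+1})\le\varepsilon$.

Take any grid with $\Delta\le c_n/2$ and any $L$-lag rule. Let $P_k$ be the maximum over states of $\Pr(Y>c_k)$. Then $0\le P_1\le\dots\le P_{n+1}\le1$, so $P_{k+1}-P_k\le\varepsilon$ for some $k\le n$.

Consider the homogeneous market with curve $R_k$. In every state, expected joint profit is at most $\varepsilon+P_{k+1}\le P_k+2\varepsilon$. Let $s^*$ be a state that attains $P_k$. There, a grid price in $[c_k/2,c_k]$ earns at least $(1-\varepsilon)P_k$. The learner can reach $s^*$ from any state $s$ in $L$ periods, so (C.1) gives
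$$(1-\delta)V(s)\ge\delta^L(1-\delta)V(s^*)\ge\frac{\delta^L(1-\varepsilon)P_k}{H}.$$
By (A.3), the rule earns at most $P_k(1-\delta^L/H)+3\varepsilon\le1-\delta^L/H+3\varepsilon$. ∎
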